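# The Price of Breaking the Odd Cycle: Sharp Regularization Thresholds for the Maximum $s$-Plex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellesso, Bomze and Rinaldi remove the half-integral local maximizers of the cubic formulation of the maximum $s$-plex problem by a penalty of weight $\beta>2$, and ask whether weaker or data-dependent conditions suffice. We determine how far this weight can be lowered, for every fixed $s\ge2$ and the vertex regularizer $\frac12\|x\|^2$ of their experiments. Over all graphs the threshold is $8/9$, however large the clique number $\omega$ is. On the random graph $G(n,p)$ with fixed $p$, it is $(32+o(1))/\omega^2$ with high probability. Above this threshold every local maximizer is supported on an $s$-plex, while below it only a vanishing fraction of the supports of local maximizers are $s$-plexes. For every $\varepsilon>0$, it is NP-hard to distinguish graphs on which every positive weight works from graphs that need a weight above $n^{-\varepsilon}$. In contrast, with the vertex regularizer $\frac\alpha2\|x\|^2$, $1<\alpha<2$, every positive weight works on every graph.

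**Key words.** maximum $s$-plex, Motzkin–Straus, spurious local maximizers, random graphs

## 1. Introduction

Motzkin and Straus [10] expressed the clique number of a graph through the maximum of a quadratic form on the standard simplex. Their program can have maximizers whose supports are not cliques. Bomze [3] removed these by adding $\frac12\|x\|^2$ to the objective, and Hungerford and Rinaldi [8] extended his result to a class of convex symmetric terms $\Phi(x)$.

An $s$-plex [12] is a vertex set in which no vertex misses more than $s-1$ of the others. Stozhkov, Buchanan, Butenko and Boginski [13] gave cubic Motzkin–Straus formulations for $s$-plexes and $s$-defective cliques, with one variable $y_{ij}$ per missing edge. For defective cliques, an arbitrarily small strictly convex term in $y$ makes these variables binary at local maximizers [4]. For $s$-plexes, the feasible region has vertices with value $\frac12$ along odd cycles, which convexity alone does not exclude.

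Bellesso, Bomze and Rinaldi [1] exclude them with a penalty $\sum\psi(y_{ij})$ satisfying $\psi'(\frac12)<-\frac12$. For their cubic penalty of weight $\beta$, this means $\beta>2$. Their experiments use the much smaller heuristic value $\beta=1/(10\,\omega^2)$, and their first open question is whether the guarantees survive under weaker or data-dependent conditions that would yield adaptive rules. To our knowledge, theirs is the only sufficient condition in the literature, and no lower bound on the required weight has been given.

We answer this question with matching upper and lower bounds. Throughout, $s\ge2$ is fixed.

- For $\Phi=\frac\alpha2\|x\|^2$ with $0<\alpha<2$ and the cubic penalty, the guarantees of [1] hold on all graphs if and only if $\alpha>1$ or $\beta\ge8/9$. For every $\Phi$ allowed in [1], we give sufficient conditions in terms of the odd girth and the domination number of the complement graph.

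- On $G(n,p)$ with fixed $p$, with high probability, $\beta\ge(32+\varepsilon)/\omega^2$ suffices for every such $\Phi$. If $\beta\le(32-\varepsilon)/\omega^2$ and $\nabla^2\Phi\preceq I$, then the supports of local maximizers that are not $s$-plexes outnumber *all* $s$-plexes of the graph by a superpolynomial factor. On these graphs the heuristic of [1] thus has the right order, but is too small by a factor of $320$.

- For $\Phi=\frac12\|x\|^2$, it is NP-hard to distinguish graphs on which every $\beta>0$ works from graphs on which no $\beta\le n^{-\varepsilon}$ does. Unless $\mathrm P=\mathrm{NP}$, no efficient rule can always choose a weight that is both safe and nearly minimal.

Local maximizers of quadratic forms with independent continuous random entries have been studied before; see Pittel [11] and the references there. Our probabilistic tools are the classical moment arguments for cliques [2] and dominating sets [14] in random graphs.

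Section 2 fixes the setting, and section 3 gives necessary and sufficient conditions for a fractional local maximizer. Sections 4, 5 and 6 treat the worst case, random graphs and computational hardness. Section 7 discusses what remains open.

## 2. Notation and preliminaries

Let $G=(V,E)$ have $n$ vertices, clique number $\omega$ and complement $\bar G=(V,\bar E)$. We write $\bar E(C)$ for the set of missing edges inside $C\subseteq V$. A *non-neighbor* of a vertex is a neighbor in $\bar G$. The standard simplex is $\Delta_n$, its face spanned by $C$ is $\Delta(C)$, and $x(C)$ is the barycenter of that face. Let

$$P'_s(G)=\Big\{y\in[0,1]^{\bar E}:\ \sum_{j:\{i,j\}\in\bar E}y_{ij}\le s-1\ \text{ for all } i\in V\Big\}.$$

Let $A_{\bar G}(y)$ be the symmetric matrix with entries $y_{ij}$ on $\bar E$ and zeros elsewhere. The program of [1] is

$$\max_{(x,y)\in\Delta_n\times P'_s(G)}\ h(x,y)=f_G(x,y)+\Phi(x)+\sum_{\{i,j\}\in\bar E}\psi(y_{ij}),\tag{2.1}$$

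where $f_G(x,y)=x^\top(A_G+A_{\bar G}(y))x$.

We call the pair $(\Phi,\psi)$ *admissible* if both functions are twice continuously differentiable and:

- $\Phi$ is invariant under permutations of the coordinates on $\Delta_n$, and $0\prec\nabla^2\Phi\prec2I$;
- $\psi(0)=\psi(1)=0$, $\psi''>0$ on $[0,1]$, and the *strength* $\tau:=-\psi'(\frac12)$ is nonnegative.

All bounds on $\nabla^2\Phi$ are meant to hold throughout $\Delta_n$. These are the assumptions of [1], except that $\tau>\frac12$ is relaxed to $\tau\ge0$. Every pair below is admissible.

Since $\psi'$ is strictly increasing and has integral zero over $[0,1]$,

$$\psi'(0)<-\tau\le0\le\tau<\psi'(1).\tag{2.2}$$

The *cubic penalty* is $\psi(t)=\beta t(t-1)(t+\gamma)$ with $\beta>0$ and $\gamma>1$. It has $\tau=\beta/4$, $\psi'(0)=-\beta\gamma$ and $\psi'(1)=\beta(1+\gamma)>8\tau$.

**Lemma 2.1** ([9]; see [1, Lemma 2.4]). *Every vertex of $P'_s(G)$ has entries in $\{0,\frac12,1\}$, and its edges of value $\frac12$ form vertex-disjoint odd cycles.*

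Because $h$ is strictly convex in $y$, the $y$-component of a local maximizer is such a vertex.

**Definition 2.2.** A local maximizer $(x,y)$ of (2.1) is *fractional* if $y$ is not binary, and *spurious* if $\operatorname{supp}(x)$ is not an $s$-plex. The program is *exact* if it has no fractional local maximizer.

The proof of [1, Theorem 3.5] uses $\tau>\frac12$ only to establish exactness. The rest of it shows that the local maximizers with binary $y$ are strict, and are precisely the pairs $(x(C),y)$ with $C$ a maximal clique of $(V,E\cup\operatorname{supp}y)$. Hence every spurious local maximizer is fractional. Also, the local and global equivalence results of [1, section 3] both hold if and only if the program is exact.

Put $\Theta(x)=1-\|x\|^2+\Phi(x)$ and $D=D(y)=A_{\bar G}-A_{\bar G}(y)$, so that $D_{ij}=1-y_{ij}$ on missing edges. On the feasible set,

$$h(x,y)=\Theta(x)-x^\top Dx+\sum\psi(y_{ij}).$$

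We take all derivatives from this expression. With $\partial_i=\partial/\partial x_i$,

$$\partial_ih=\partial_i\Theta-2(Dx)_i,\qquad \nabla_x^2h=\nabla^2\Phi-2I-2D,\qquad \frac{\partial h}{\partial y_{ij}}=2x_ix_j+\psi'(y_{ij}).\tag{2.3}$$

The next lemma is a two-sided form of a symmetry argument from [8].

**Lemma 2.3.** *Let $x\in\Delta_n$. If $x_i=x_j>0$, then $\partial_i\Theta(x)=\partial_j\Theta(x)$. If $x_i<x_j$, then*

$$0<\partial_i\Theta(x)-\partial_j\Theta(x)<2(x_j-x_i).$$

*Proof.* On $[-x_i,x_j]$, the function $q(t)=\Phi(x+t(e_i-e_j))$ is symmetric about $t_0=(x_j-x_i)/2$ and satisfies $0<q''<4$. Hence $q'(t_0)=0$, and $-4t_0<q'(0)<0$ when $t_0>0$. Both claims follow from $\partial_i\Theta-\partial_j\Theta=4t_0+q'(0)$. ∎

## 3. Fractional local maximizers

For half-integral $y$, let $F$ be the set of edges of value $\frac12$, let $W$ be the set of their endpoints, and let $A_F$ be the adjacency matrix of $F$. For odd $\ell\ge3$, the least adjacency eigenvalue of the $\ell$-cycle is $-2\cos(\pi/\ell)$. We set

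$$\kappa_\ell=2-2\cos(\pi/\ell),\qquad\text{so that}\qquad 1=\kappa_3>\kappa_5>\kappa_7>\cdots.$$

We begin with necessary conditions. Part (a) is the perturbation used in [1], and part (b) is the second-order test of [8].

**Lemma 3.1.** *Let $(x,y)$ be a fractional local maximizer, and let $C=\operatorname{supp}(x)$.*

- (a) *Every $\{i,j\}\in F$ satisfies $2x_ix_j>\tau$. In particular, $W\subseteq C$.*
- (b) *We have $y>0$ on $\bar E(C)$. Thus $D$ agrees with $\frac12A_F$ on $C\times C$.*
- (c) *We have $(Dx)_v>(Dx)_u$ for all $v\notin C$ and $u\in C$. In particular, $C$ is a dominating set of $\bar G$.*
- (d) *We have $\tau<2/|C|^2$.*
- (e) *If $F$ contains an $\ell$-cycle, then $\nabla^2\Phi(x)$ has an eigenvalue at most $\kappa_\ell$.*

*Proof.* (a) Lowering $y_{ij}$ by a small $\eta>0$ is feasible. By strict convexity, it changes $h$ by more than $\eta(\tau-2x_ix_j)$.

(b) For $\{i,j\}\in\bar E(C)$ and $d=e_i-e_j$, both $d$ and $-d$ are feasible directions. Therefore

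$$0\ge d^\top\nabla_x^2h\,d=d^\top\nabla^2\Phi\,d-4y_{ij}>-4y_{ij}.$$

(c) First-order optimality gives $\partial_vh\le\partial_uh$. By Lemma 2.3,

$$2(Dx)_v-2(Dx)_u\ge\partial_v\Theta-\partial_u\Theta>0.$$

So $(Dx)_v>0$, and $v$ has a non-neighbor in $C$.

(d) Let $i\in W$ and $j\in C\setminus W$. By (a) and (b), $(Dx)_i>0=(Dx)_j$. Since $\partial_ih=\partial_jh$, we get $\partial_i\Theta>\partial_j\Theta$, and Lemma 2.3 gives $x_i<x_j$. The mean of $x$ over $W$ is therefore at most $1/|C|$. As $|F|=|W|$, the arithmetic–geometric mean inequality yields

$$\prod_{\{i,j\}\in F}x_ix_j=\prod_{i\in W}x_i^2\le|C|^{-2|F|}.$$

Some edge of $F$ thus has $x_ix_j\le|C|^{-2}$, and (a) applies.

(e) Let $d$ be a unit eigenvector of the cycle for the eigenvalue $-2\cos(\pi/\ell)$, extended by zeros. Its entries sum to zero, so $\pm d$ are feasible directions. By (b), $0\ge d^\top\nabla_x^2h\,d=d^\top\nabla^2\Phi\,d-\kappa_\ell$. ∎

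We turn to sufficient conditions. For odd $\ell$, call a half-integral $y\in P'_s(G)$ an *$\ell$-pattern on $C$* if:

- $F$ is a nonempty union of vertex-disjoint $\ell$-cycles inside $C$;
- the degree constraints are tight on $W$;
- $y>0$ on $\bar E(C)$.

The pattern is *internal* if $y$ vanishes outside $\bar E(C)$. In that case each vertex of $W$ has $s$ non-neighbors in $C$, so $C$ is not an $s$-plex.

**Lemma 3.2.** *Let $y$ be an $\ell$-pattern on $C=\operatorname{supp}(x)$, where $x\in\Delta_n$ equals $b$ on $W$ and is at least $b$ on $C$. Assume that*

1. *$\nabla^2\Phi\preceq\kappa_\ell I$ and $\tau<2b^2$;*
2. *$y$ is internal, or $\psi'(1)>b^2-\tau/2$;*
3. *$\partial_ih(x,y)$ is constant on $C$ and strictly smaller outside $C$.*

*Then $(x,y)$ is a local maximizer. Moreover, condition 3 holds whenever $W=C$ and $\sum_{u\in C}D_{vu}\ge2$ for all $v\notin C$.*

*Proof.* Let $w=\nabla_yh(x,y)$. Put $\lambda_i=b^2-\tau/2>0$ on $W$ and $\lambda_i=0$ elsewhere, and let $\rho_{ij}=w_{ij}-\lambda_i-\lambda_j$. We determine the signs of $\rho$ from (2.2) and (2.3).

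- On $F$ we have $\rho_{ij}=0$.
- If $y_{ij}=0$, then $\{i,j\}\notin\bar E(C)$, so $\rho_{ij}\le\psi'(0)<0$.
- If $y_{ij}=1$, then $\rho_{ij}>0$. This is immediate when neither end lies in $W$. When both ends lie in $C$, we have $w_{ij}>2b^2\ge\lambda_i+\lambda_j$. Edges from $W$ to $V\setminus C$ are covered by condition 2.

For $y'\in P'_s(G)$,

$$w^\top(y'-y)=\sum_{i\in W}\lambda_i\Big(\sum_jy'_{ij}-(s-1)\Big)+\sum_{\{i,j\}\in\bar E}\rho_{ij}(y'_{ij}-y_{ij}),$$

and every term is nonpositive. If the sum vanishes, then $y'=y$ outside $F$, and consecutive values of $y'$ on each cycle of $F$ add up to $1$. The cycles are odd, so $y'=y$.

The cone of feasible directions at $y$ is closed, so there is $\eta>0$ with $w^\top(y'-y)\le-\eta\|y'-y\|$ on $P'_s(G)$. By continuity of $\nabla_yh$, it follows that $h(x',y')\le h(x',y)$ for all feasible $(x',y')$ near $(x,y)$.

Now fix $u\in C$, and obtain $x''$ from $x'$ by moving all the mass outside $C$ to $u$. By condition 3 and continuity, $h(x',y)\le h(x'',y)$ when $x'$ is near $x$. The block of $\nabla^2_xh(\cdot,y)$ indexed by $C$ is that of $\nabla^2\Phi-2I-A_F$, which is negative semidefinite by condition 1. So $h(\cdot,y)$ is concave on $\Delta(C)$, where $x$ is a stationary point. Hence $h(x'',y)\le h(x,y)$, which proves local optimality.

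Finally, suppose that $W=C$. Then $x=x(C)$ and $(Dx)_u=b$ on $C$, so $\partial_uh$ is constant on $C$ by Lemma 2.3. For $v\notin C$ with $(Dx)_v\ge2b$, the same lemma gives $\partial_vh-\partial_uh<2b-4b+2b=0$. ∎

A *frame* is an $s$-regular graph whose vertex set can be partitioned into triangles. A frame in $\bar G$ carries an internal $3$-pattern, with value $\frac12$ on these triangles and $1$ on its other edges. We call $C$ *$2$-dominating* if every vertex outside $C$ has at least two non-neighbors in $C$. Lemma 3.2 gives the following.

**Corollary 3.3.** *Suppose that $\bar G[C]$ is a frame and that $C$ is $2$-dominating. If $\nabla^2\Phi\preceq I$ and $\tau<2/|C|^2$, then $C$ is the support of a spurious local maximizer.*

For Bomze's regularizer the weights can be computed. When $F$ consists of triangles inside $C$, the *blocks* are these triangles and the single vertices of $C\setminus W$. The *rank* $r$ is the number of blocks.

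**Lemma 3.4.** *Let $\Phi=\frac12\|x\|^2$.*

- (a) *At a fractional local maximizer, $F$ consists of triangles, $f_G+\Phi=1-\frac1{2r}$, and $\tau<\frac2{9r^2}$. Moreover, $G$ has an $s$-plex with $r$ vertices.*
- (b) *Let $y$ be an internal $3$-pattern on $C$ of rank $r$, and let $\tau<\frac2{9r^2}$. Suppose that each $v\notin C$ has two non-neighbors in $C$, or one in $C\setminus W$. Then $(x,y)$ is a spurious local maximizer for some $x$ with support $C$.*

*Proof.* (a) Since $\kappa_5<1$, Lemma 3.1(e) leaves only triangles. For $i\in C$, (2.3) shows that $-\partial_ih=x_i+2(Dx)_i$ is the total mass of the block containing $i$. By stationarity, every block has mass $1/r$. Therefore

$$f_G+\Phi=1-\frac12\sum_{\text{blocks }B}\Big(\sum_{i\in B}x_i\Big)^2=1-\frac1{2r}.$$

Some edge of each triangle has $x_ix_j\le(3r)^{-2}$, so Lemma 3.1(a) gives the bound on $\tau$. Choose one vertex from each block. All missing edges among the chosen vertices have $y_{ij}=1$, so these vertices form an $s$-plex.

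(b) Give weight $b=\frac1{3r}$ to each vertex of $W$ and weight $\frac1r$ to each vertex of $C\setminus W$. Then $\partial_ih=-\frac1r$ on $C$, while $\partial_vh=-2(Dx)_v\le-\frac4{3r}$ outside $C$. Lemma 3.2 applies. ∎

## 4. Worst-case thresholds

If $\bar G$ is bipartite, then (2.1) is exact by Lemma 2.1. Otherwise, let $g$ be the odd girth of $\bar G$, that is, the length of its shortest odd cycle. Let $\operatorname{dom}(\bar G)$ be its domination number.

**Theorem 4.1.** *Program (2.1) is exact if*

$$\nabla^2\Phi\succ\kappa_gI\qquad\text{or}\qquad\tau\ge\frac{2}{\max\{g,\operatorname{dom}(\bar G)\}^2}.$$

*In particular, it is exact on every graph if $\nabla^2\Phi\succ I$ or $\tau\ge\frac29$. It has no spurious local maximizer if $\tau\ge2/(s+1)^2$.*

*Proof.* A fractional local maximizer has a cycle of odd length $\ell\ge g$ in $F$, and $\kappa_\ell\le\kappa_g$. The first condition thus contradicts Lemma 3.1(e). By parts (a) and (c) of that lemma, $|C|\ge\max\{g,\operatorname{dom}(\bar G)\}$, so the second condition contradicts part (d). A set that is not an $s$-plex has at least $s+1$ vertices, and (d) gives the last claim. ∎

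We next show that $\kappa_g$ and $\frac29$ are optimal for every $s$. The bound $2/g^2$ is optimal for $s=2$, and $2/(s+1)^2$ is optimal when $3$ divides $s+1$.

**Proposition 4.2.**

- (i) *For every odd $g\ge3$, there is a graph on $n=2^{s-2}g$ vertices whose complement has odd girth $g$, and which has a spurious local maximizer whenever $\nabla^2\Phi\preceq\kappa_gI$ and $\tau<2/n^2$.*
- (ii) *Let $\psi$ have strength $\tau\in[\frac2{27},\frac29)$, or let it be a cubic penalty with $\beta<\frac89$. There are graphs of arbitrarily large clique number that have a fractional local maximizer whenever $\nabla^2\Phi\preceq I$.*
- (iii) *If $3$ divides $s+1$, then a clique together with $s+1$ isolated vertices has a spurious local maximizer whenever $\nabla^2\Phi\preceq I$ and $\tau<2/(s+1)^2$.*

*Proof.* (i) Let $\bar G$ be the Cartesian product of the $g$-cycle and the $(s-2)$-dimensional hypercube. A closed walk uses an even number of hypercube edges. An odd closed walk therefore projects to an odd closed walk on the cycle, and the odd girth is $g$. Put $y=\frac12$ on cycle edges and $y=1$ on hypercube edges, and apply Lemma 3.2 with $C=W=V$.

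(ii) Let $G$ be the disjoint union of $K_m$ and a complete $t$-partite graph with parts of size three, where $m\ge3t(s-2)$. Let $C$ be the vertex set of the latter graph, and let $b=1/(3t)$.

Put $y=\frac12$ on the $t$ triangles of $\bar G[C]$. Join each vertex of $C$ to $s-2$ vertices of $K_m$ by edges of value $1$, using no vertex of $K_m$ twice. Set all other entries to zero. This is a $3$-pattern with $W=C$, and $\sum_{u\in C}D_{vu}\ge2$ for $v\notin C$. By Lemma 3.2, it suffices to choose $t$ so that $\tau<2b^2$ and $\psi'(1)>b^2-\tau/2$.

If $\frac2{27}\le\tau<\frac29$, take $t=1$. Then $\psi'(1)>\tau\ge\frac19-\tau/2$ by (2.2).

For the cubic penalty, take the largest $t$ with $\tau<2/(3t)^2$. Then $\tau\ge2/(3t+3)^2\ge b^2/2$, so $\psi'(1)>8\tau>b^2$.

(iii) The isolated vertices form a $2$-dominating set and induce the frame $K_{s+1}$ in $\bar G$. Apply Corollary 3.3. ∎

**Corollary 4.3.** *Let $\Phi=\frac\alpha2\|x\|^2$ with $0<\alpha<2$, and let $\psi$ be the cubic penalty. Then (2.1) is exact on all graphs if and only if $\alpha>1$ or $\beta\ge\frac89$. The same criterion holds for the class of graphs whose clique number exceeds any given bound.*

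Both sides of the threshold matter for the algorithm FW$s$P of [1, section 5]. It alternates an away-step Frank–Wolfe iteration in $x$ with the choice of a vertex of $P'_s(G)$ that maximizes the linearization of $h$ in $y$.

**Remark 4.4.** Under the condition $\tau>\frac12$ of [1], this algorithm never selects a new missing edge after its first iteration. Indeed, at a half-integral $y$, (2.2) and (2.3) show that $\partial h/\partial y_{ij}$ is positive if $y_{ij}=1$ and negative otherwise, whatever $x$ is. Hence $y^{(k)}=\lfloor y^{(1)}\rfloor$ for all $k\ge2$. The bound of [1] on the number of changes of $y$, which grows with $|\bar E|$, can therefore be replaced by $2$.

**Remark 4.5.** Take $s=2$ and the experimental parameters of [1], namely $\alpha=1$, $\gamma=1+1/n$ and $\beta=1/(10\,\omega^2)$. Let $G$ be complete multipartite with parts of size three, so that $n=3\omega$, and start at $(x(V),0)$. The $x$-component is stationary, and every $y$-derivative equals $2/n^2-\beta\gamma>0$. The next iterate therefore has $y=\frac12$ on all missing edges. By Lemma 3.2 it is a local maximizer, and its support is all of $V$.

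## 5. Random graphs

Fix $p\in(0,1)$, let $G\sim G(n,p)$, and put

$$\theta=\ln(1/p),\qquad L=\frac{\ln n}{\theta}.$$

An event holds *with high probability* (w.h.p.) if its probability tends to $1$ as $n\to\infty$. Implied constants may depend on $s$ and $p$. We use the classical fact that $\omega/(2L)\to1$ in probability [2].

We will compare the number of $2$-dominating frames with the number of $s$-plexes. This takes three counting lemmas.

**Lemma 5.1.** *If $k\ge2s+2$ is a multiple of $6$, then there are at least $k^{(s/2-1/3)k}\exp(-O(k))$ frames on $k$ labeled vertices.*

*Proof.* There are $k!/(6^{k/3}(k/3)!)\ge k^{2k/3}\exp(-O(k))$ partitions into triangles. Starting from one of them, we add $s-2$ perfect matchings in turn, each disjoint from the edges already present.

To build a matching, repeatedly choose a partner for the first uncovered vertex. While $m>2s+2$ vertices are uncovered, there are at least $m-1-s\ge m/2$ choices. On the last $2s+2$ vertices, the available edges form a graph of minimum degree at least $s+1$. By Dirac's theorem [5], a graph on at least three vertices with minimum degree at least half its order is Hamiltonian. So the matching can be completed.

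Each matching can thus be chosen in at least $(k/2)!/(s+1)!\ge k^{k/2}\exp(-O(k))$ ways. A frame has $sk/2$ edges, so it arises at most $(s-1)^{sk/2}$ times. The claim follows from $\frac23+\frac{s-2}2=\frac s2-\frac13$. ∎

**Lemma 5.2.** *Fix $\delta>0$, and let $L+\frac2\theta\ln L\le k\le(2-\delta)L$. Let $\mathcal H$ be a nonempty isomorphism-closed family of $k$-vertex graphs of maximum degree at most $s$. Let $X$ count the sets $C$ with $\bar G[C]\in\mathcal H$. Then w.h.p. at least $\frac12\mathbb EX$ of these sets are $2$-dominating.*

*Proof.* Let $q$ be the probability that a given $k$-set is counted by $X$. For two $k$-sets sharing at most one vertex, the two events are independent.

Suppose that the sets share $j\ge2$ vertices. The events are then conditionally independent given the graph $J$ that $\bar G$ induces on the intersection, and each has conditional probability at most $q/\Pr(J)$. Only graphs $J$ with at most $sj/2$ edges contribute, and these satisfy $\Pr(J)\ge p^{\binom j2}(1-p)^{sj/2}$. So both sets are counted with probability at most $q^2p^{-\binom j2}(1-p)^{-sj/2}$.

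The fraction of ordered pairs of $k$-sets sharing $j$ vertices is at most $(k^2/n)^j$. Also, $p^{-(j-1)/2}\le p^{-k/2}\le n^{1-\delta/2}$. Hence

$$\frac{\operatorname{Var}X}{(\mathbb EX)^2}\le\sum_{j=2}^k\big(k^2n^{-\delta/2}(1-p)^{-s/2}\big)^j=o(1).$$

By Chebyshev's inequality, $X\ge\frac34\mathbb EX$ w.h.p.

A given $k$-set fails to be $2$-dominating with probability at most $n(k+1)p^{k-1}=O(1/L)$, independently of the graph inside it. By Markov's inequality, w.h.p. at most $\frac14\mathbb EX$ of the counted sets fail. ∎

**Lemma 5.3.** *W.h.p. the total number $Z$ of $s$-plexes of $G$ satisfies*

$$\ln Z\le\frac{\theta L^2}2+\Big(\frac s2-\frac32\Big)L\ln L+O(L).$$

*For fixed $\delta>0$, w.h.p. no $s$-plex has more than $(2+\delta)L$ vertices.*

*Proof.* An $s$-plex with $j\ge1$ vertices has at most $m=(s-1)j/2$ missing edges. With $N=\binom j2$, the number of possible sets of missing edges is at most

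$$\sum_{i\le m}\binom Ni\le j^m(1+1/j)^N\le j^m\exp(j/2).$$

Each occurs with probability at most $p^{N-m}$. We also have $\ln\binom nj\le j\ln n-j\ln j+j$. So the number $Z_j$ of $s$-plexes of size $j$ satisfies

$$\ln\mathbb EZ_j\le\frac{\theta L^2}2-\frac{\theta(j-L)^2}2+u(j),\qquad u(t)=\frac{s-3}2\,t\ln t+Kt,\tag{5.1}$$

for a constant $K$.

Put $z=|j-L|$. There is a constant $K'$ with $|u'(t)|\le K'(1+\ln t)$ for $t\ge1$, and so $u(j)-u(L)\le K'z(1+\ln L+z/L)$. For large $n$, uniformly in $j$,

$$u(j)-u(L)-\frac{\theta z^2}2\le K'z(1+\ln L)-\frac{\theta z^2}4\le O(\ln^2L).$$

Now sum over $j\le n=\exp(\theta L)$. Markov's inequality gives $Z\le n\,\mathbb EZ$ w.h.p., which proves the first claim.

For $j\ge(2+\delta)L$ and large $n$, the right side of (5.1) is at most $-\delta'j^2$, where $\delta'>0$ is a constant. Summing over these $j$ proves the second claim. ∎

We can now prove the main result. For the cubic penalty, the critical strength $\tau=8/\omega^2$ corresponds to $\beta=32/\omega^2$.

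**Theorem 5.4.** *Fix $s\ge2$, $p\in(0,1)$ and $\varepsilon\in(0,8)$. W.h.p. the following hold for $G\sim G(n,p)$, simultaneously for all admissible pairs $(\Phi,\psi)$.*

- (i) *If $\tau\ge(8+\varepsilon)/\omega^2$, then (2.1) is exact.*
- (ii) *If $\tau\le(8-\varepsilon)/\omega^2$ and $\nabla^2\Phi\preceq I$, then the spurious local maximizers have at least $L^{L/7}Z$ distinct supports, where $Z$ is the number of all $s$-plexes of $G$. In particular, at most a fraction $L^{-L/7}$ of the supports of local maximizers are $s$-plexes.*

*Proof.* (i) Fix a small $\delta>0$, and let $k=\lfloor(1-\delta)L\rfloor$. As in [14], the probability that $\bar G$ has a dominating set of size $k$ is at most

$$n^k(1-p^k)^{n-k}\le\exp\big(k\ln n-(n-k)n^{\delta-1}\big)=o(1).$$

So w.h.p. $\operatorname{dom}(\bar G)>(1-\delta)L$. For small enough $\delta$, this gives $2/\operatorname{dom}(\bar G)^2\le(8+\varepsilon)/\omega^2$ w.h.p., and Theorem 4.1 applies.

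(ii) Let $k$ be the least multiple of $6$ with $k\ge L+\frac2\theta\ln L$. Let $X$ count the $k$-sets that induce a frame in $\bar G$. By Lemma 5.1,

$$\mathbb EX\ge(n/k)^k\,k^{(s/2-1/3)k}\,p^{k^2/2}\exp(-O(k)).$$

Since $k=L+O(\ln L)$, this means

$$\ln\mathbb EX\ge\frac{\theta L^2}2+\Big(\frac s2-\frac43\Big)L\ln L-O(L).$$

By Lemmas 5.2 and 5.3, w.h.p. the number of $2$-dominating $k$-sets that induce a frame is at least

$$Z\exp\big(\tfrac16L\ln L-O(L)\big)\ge L^{L/7}Z.$$

Also, $(8-\varepsilon)/\omega^2<2/k^2$ w.h.p. Corollary 3.3 then makes each of these sets the support of a spurious local maximizer.

All the events used depend on $G$ alone, so the conclusions hold for all pairs at once. ∎

We next ask how high in the landscape the spurious maximizers reach. For $\Phi=\frac12\|x\|^2$, Lemma 3.4 shows that a spurious maximizer of rank $r$ has the same value of $f_G+\Phi$ as an $s$-plex with $r$ vertices.

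**Theorem 5.5.** *Fix $s\ge2$, $p\in(0,1)$ and $0<c<32$. Let $\Phi=\frac12\|x\|^2$, and let $\psi$ be a cubic penalty with $\beta=c/\omega^2$. For $G\sim G(n,p)$, the largest rank $r^*$ of a spurious local maximizer satisfies*

$$\frac{r^*}{\omega}\longrightarrow\min\Big\{1,\sqrt{\frac8{9c}}\Big\}\qquad\text{in probability.}$$

*Proof.* Write $a^*$ for twice the claimed limit. Since $c<32$, we have $\frac13<a^*\le2$. The inequality $\tau<2/(9r^2)$ is equivalent to $r<\omega\sqrt{8/(9c)}$. The upper bound thus follows from Lemma 3.4(a) and the second part of Lemma 5.3.

For the lower bound, fix any $a\in(\frac13,a^*)$. As $a<2$ and $3a>1$, we can choose $\sigma\in(0,a)$ with $1<a+2\sigma<2$. Let $r=\lfloor aL\rfloor$ and $t=2\lfloor\sigma L/2\rfloor$. Let $\mathcal H$ consist of the disjoint unions of a frame on $3t$ vertices with $r-t$ isolated vertices.

For large $n$, this family is nonempty by Lemma 5.1, and its order $r+2t$ lies in the range of Lemma 5.2. So w.h.p. some $2$-dominating set induces a member of $\mathcal H$ in $\bar G$. That set carries an internal $3$-pattern of rank $r$. Since $a<a^*$, w.h.p. $\tau<2/(9r^2)$, and Lemma 3.4(b) applies. ∎

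Thus there is a second transition at $c=\frac89$. Below it, and in particular at the value $c=\frac1{10}$ used in [1], there are spurious local maximizers of rank $(1-o(1))\omega$.

## 6. Hardness of choosing the weight

An adaptive rule would ideally return a weight close to the least one that the given graph needs. We show that this is intractable. The reduction replicates clause vertices, as in hardness proofs for independent domination [7].

**Theorem 6.1.** *Fix $s\ge2$ and $\varepsilon>0$, and let $\Phi=\frac12\|x\|^2$. Given a graph on $n$ vertices, it is NP-hard to distinguish between the following cases.*

- (A) *Program (2.1) has a spurious local maximizer for every admissible $\psi$ with $\tau\le n^{-\varepsilon}$.*
- (B) *Program (2.1) is exact for every admissible $\psi$.*

*Proof.* We reduce from 3-SAT with three distinct variables per clause, which is NP-complete [6]. Given a nonempty formula with $N$ variables, put

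$$r=1+3(s-2)+sN,\qquad M=(5r^2)^{\lceil1/\varepsilon\rceil}.$$

The complement $\bar G$ consists of the following parts.

- There is a triangle $T$, with $s-2$ pendant vertices attached to each of its vertices.
- For each literal $\xi$, there is a set $U_\xi$ of $s$ vertices, completely joined to $U_{\neg\xi}$.
- For each clause $\xi_1\vee\xi_2\vee\xi_3$ and each $(u,z_1,z_2,z_3)\in T\times U_{\xi_1}\times U_{\xi_2}\times U_{\xi_3}$, there are $M$ *test vertices*. Each of them is adjacent to exactly $u,z_1,z_2,z_3$.

The construction has polynomial size. The literal sets induce a bipartite graph, and the four neighbors of a test vertex are pairwise nonadjacent. So $T$ is the only triangle of $\bar G$.

*Satisfiable formulas give (A).* Fix a satisfying assignment. Let $C$ consist of $T$, the pendant vertices and the sets $U_\xi$ of the true literals. Put $y=\frac12$ on $T$, $y=1$ on the pendant edges and $y=0$ elsewhere. This is an internal $3$-pattern on $C$ of rank $r$.

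Every vertex outside $C$ has a non-neighbor in the set of a true literal. Moreover, $n\ge M$ gives $n^{-\varepsilon}\le1/(5r^2)<2/(9r^2)$. Lemma 3.4(b) yields (A).

*Unsatisfiable formulas give (B).* Suppose that $(x,y)$ is a fractional local maximizer with support $C$. By Lemma 3.4(a), $F$ is the edge set of $T$. By Lemma 3.1(b), every other missing edge inside $C$ has value $1$. Let $u$ be a vertex of $T$ of least weight. Then $(Dx)_u$ is the mean of the other two weights on $T$, so $(Dx)_u\ge x_u$.

No literal has both $U_\xi\subseteq C$ and $U_{\neg\xi}\subseteq C$, since a vertex of $U_\xi$ would then meet $s$ edges of value $1$. Hence some assignment makes every literal with $U_\xi\subseteq C$ true. This assignment falsifies a clause $\xi_1\vee\xi_2\vee\xi_3$, so we can choose $z_i\in U_{\xi_i}\setminus C$ for $i=1,2,3$.

The vertex $u$ meets at most $s-2$ edges of value $1$. Since $M>s-2$, some test vertex $v$ of $(u,z_1,z_2,z_3)$ lies outside $C$. Its only non-neighbor in $C$ is $u$. Thus $(Dx)_v\le x_u\le(Dx)_u$, which contradicts Lemma 3.1(c). ∎

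**Corollary 6.2.** *Assume $\mathrm P\ne\mathrm{NP}$. Fix $s\ge2$ and $\varepsilon>0$, and use $\Phi=\frac12\|x\|^2$ with the cubic penalty. Suppose that a polynomial-time rule returns, for every graph $G$, a rational weight $\beta(G)>0$ that leaves no spurious local maximizer. Then $\beta(G)>4n^{-\varepsilon}$ for infinitely many graphs on which every $\beta>0$ gives an exact program.*

*Proof.* By decreasing $\varepsilon$, we may assume that it is rational. In case (A), the rule must return $\beta(G)>4n^{-\varepsilon}$. If it did so for only finitely many graphs in case (B), it would separate the two cases in polynomial time. ∎

## 7. Conclusion

With Bomze's regularizer, the cubic penalty needs weight $8/9$ in the worst case and $(32+o(1))/\omega^2$ on dense random graphs. The weight needed on an individual graph is NP-hard to approximate. These obstructions depend on the curvature of the vertex term: for $1<\alpha<2$, an arbitrarily small penalty retains the local and global equivalence results of [1] on every graph.

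Theorem 5.4 counts supports and says nothing about the sizes of their basins of attraction. It is therefore compatible with the absence of failures in the experiments of [1]. It remains open at which weight a randomly started first-order method begins to be trapped. The threshold is also unknown when $p$ tends to $1$, where triangles of the complement eventually become scarce.
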